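# Distributed Fair k-Center with Outliers: The Optimal Ratio with Almost Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fair k-center problem with z outliers when n points of a general metric space, each carrying one of m attributes, are divided arbitrarily among T machines. The ratio previously stated for this problem is 18, with mT(k+z) points communicated. We give a randomized protocol with ratio 3 that respects every quota, discards at most z points, and communicates $\tilde O(mTk+\min\{kz,\ z+k^8\})$ words in total. For a single attribute its ratio is 2. Both ratios are optimal: any smaller ratio requires $\Omega(n/\log n)$ bits, even with unlimited local computation. For fixed m, the communication matches the known lower bound $\Omega(Tk+z)$ up to logarithmic factors, the word length, and the additive term $k^8$. The final step at the central machine takes time exponential in k.

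**Key words:** distributed algorithm; communication complexity; fairness constraints; outlier constraints; k-center problem

## 1 Introduction

A large dataset is often summarized by a few of its own points, chosen so that every record is close to one of them. In practice the summary should contain a prescribed number of representatives from each demographic group, and a few corrupted records should not dictate the choice. When the records are stored on many machines, the summary must also be found without moving much data.

The fair k-center problem with outliers models this task. Each point has one of m attributes, and attribute a has a quota $k_a$, with $\sum_a k_a=k$. We choose $k_a$ centers of each attribute and discard at most z points. The cost is the largest distance from a remaining point to its nearest center, and OPT is the least possible cost. The case m = 1 is the classical k-center problem with outliers.

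**Definition 1** A protocol has *ratio* β if, on every input and with probability at least $1-1/n$, it returns centers that meet the quotas and leave at most z points farther than $\beta\cdot\mathrm{OPT}$.

Yuan et al. [1] studied the distributed problem and stated a ratio of 18, with m(k+z) points sent by each of T machines. On a single machine, ratio 3 is achievable in general and ratio 2 for m = 1 [2–4]. On the communication side, $\Omega(Tk+z)$ bits are necessary for any constant ratio [5]. This leaves the question of how much accuracy must be given up to communicate that little. To our knowledge it was open even for m = 1, where protocols with communication $\tilde O(Tk+z)$ lose a constant factor by moving points to local representatives [6].

We show that, apart from an additive term polynomial in k, no accuracy has to be given up.

| Problem | Source | Ratio | Total communication |
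|---|---|---|---|
| m = 1 | Ref. [7] | 13 | $O(T(k+z))$ |
| m = 1 | Ref. [6] | $O(1)$ | $\tilde O(Tk+z)$ |
| m = 1 | Theorem 2 | **2** | $\tilde O(Tk+\min\{kz,z+k^8\})$ |
| m = 1 | Theorem 4 | below 2 | $\Omega(n)$ bits |
| m ≥ 2 | Ref. [1] | 18 (stated) | $O(mT(k+z))$ |
| m ≥ 2 | Theorem 3 | 5 | $\tilde O(mTk+z)$ |
| m ≥ 2 | Theorem 2 | **3** | $\tilde O(mTk+\min\{kz,z+k^8\})$ |
| m ≥ 2 | Theorem 4 | below 3 | $\Omega(n/\log n)$ bits |

Theorem 2 is the main result. For fixed m, it attains the optimal ratio with communication $\tilde O(Tk+z)$ whenever $Tk+z\ge k^8$ or $z\le T$. It is a result about communication: the storage machines run in polynomial time, but the central machine searches over all sets of at most k received points.

The difficulty lies in the exact budget z. A sample cannot distinguish z uncovered points from z+1. Exact counts can, but we can afford them only around O(k) selected points, and some of those may be outliers. We prove a dichotomy. Either the exact counts already certify a solution, or the points received contain a solution with only $z-z/\tilde O(k^3)$ uncovered points. In the second case a small sample is enough.

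## 2 Related Work

Quotas on centers were introduced for data summarization in Ref. [8] and are a special case of matroid constraints [9]. Beating ratio 3 is NP-hard even without outliers [10]. In distributed models without outliers, Ref. [11] obtained ratio 17+ε and Ref. [12] obtained 4+ε.

For m = 1, communication independent of z becomes possible if (1+ε)z points may be discarded, with ratios 24(1+ε) [13] and 14(1+ε) [14]. Ratio 3+ε is known for matroid constraints with outliers in doubling metrics, using summaries exponential in the dimension [15]. We assume neither relaxation.

We use no result of Ref. [1]. Its Theorem 2 and Lemma 3 assume that every selected point lies within OPT of an optimal center, which can fail for an outlier. For example, take three distant locations holding three red points, two red points, and one blue point, with both quotas 1 and z = 2. Then OPT = 0, but its Algorithm 4 may put the red center at the second location and leave three points uncovered.

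Several of our ingredients are borrowed:

- Choosing random uncovered points in the presence of outliers follows Ref. [16].
- Sampling in levels follows Ref. [17].
- Collecting one point of each attribute near a selected point follows Refs. [9, 11].
- Keeping a separated set for each attribute follows Ref. [18].
- The bound on crossing points in Lemma 8 is the sampling argument of Ref. [19].
- Theorem 4 adapts the usual hardness constructions for center problems [20] to communication.

Section 3 fixes the model, Section 4 contains the algorithms and proofs, and Section 5 concludes.

## 3 Preliminary

The input Q has n points and is partitioned among T machines, each of which exchanges messages with a central machine. A broadcast counts as T messages. The distance δ is symmetric and obeys the triangle inequality, and distinct points may coincide. A machine can evaluate δ on points it stores or has received.

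Distances are integers between 0 and Δ. A *word* holds a point with its attribute, a distance, or a count. The notation $\tilde O$ hides factors polylogarithmic in nΔ. For real distances of bounded aspect ratio, a geometric search over radii gives the same results with an extra factor 1+ε in the ratio.

We assume that attribute a occurs at least $k_a$ times. A set is *feasible* if it has at most $k_a$ points of each attribute a. Such a set can be filled up to the exact quotas with O(Tk) words.

All algorithms work with a guessed radius r. Put
$$\alpha=2\ \text{ if } m=1,\qquad \alpha=3\ \text{ if } m\ge2 .$$
We use the following terms.

- The *neighbors* of x form the set $N(x)=\{y\in Q:\delta(x,y)\le2r\}$.
- A point *covers* every point within distance αr.
- An *anchor* of x is a point within distance (α−2)r of x. It covers all of N(x).

For the analysis, suppose r ≥ OPT and fix an optimal solution. Its discarded points are the *outliers*, and the other points are the *inliers*. Assigning each inlier to a nearest optimal center gives at most k *clusters*. Any two points of a cluster are neighbors.

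A point *matches* a cluster if it has the attribute of that cluster's center. Choosing at most one matching point per cluster always gives a feasible set.

We use the Chernoff bounds in the following form. Let ξ be a sum of independent indicators, and let $0<t\le\mu$.

- If $E\xi\le\mu$, then $\Pr[\xi\ge E\xi+t]\le e^{-t^2/(3\mu)}$.
- If $E\xi\ge\mu$, then $\Pr[\xi\le\mu-t]\le e^{-t^2/(2\mu)}$.

**Definition 2** A *(β, c)-trial* takes r and proposes at most two feasible sets. If r ≥ OPT, it uses at most c words in expectation, and with probability at least 0.9 some proposal leaves at most z points farther than βr.

**Lemma 1** A (β, c)-trial yields a protocol with ratio β that uses $\tilde O(c+Tk)$ words. The protocol also estimates OPT within a factor β.

**Proof** Stop a trial once it has used 10c words. Check each proposal by broadcasting it and counting the points farther than βr. For r ≥ OPT, a proposal passes with probability at least 0.8. Repeat the trial $O(\log(n\Delta))$ times, and accept r if any proposal passes.

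Now run binary search over the integers, treating −1 as rejected and Δ as accepted. With probability at least $1-1/n$, no tested r ≥ OPT is rejected. The search then ends at an accepted r ≤ OPT, with a verified solution of cost at most βr. In particular, $\mathrm{OPT}\le\beta r\le\beta\,\mathrm{OPT}$. ■

## 4 Problem and Algorithm

Throughout Sections 4.1–4.3, the analysis assumes r ≥ OPT. Set
$$J=\lceil\log_2(16k)\rceil,\qquad n_j=2^{J+3-j}z\quad(0\le j\le J),\qquad \lambda=\lceil10\ln(2n)\rceil .$$
Thus $128kz\le n_0\le256kz$ and $n_J=8z$.

### 4.1 Distributed fair k-center problem with few outliers

We first reduce the instance to O(kz) points. Algorithm 1 repeatedly removes the neighborhood of a random point, called a *head*. One iteration costs O(T) words: the machines report their counts, one machine supplies the head, and the head is broadcast.

**Algorithm 1 Peel(U, b)**

```
Input: Distributed point set U and threshold b
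Step 1: H ← ∅;
Step 2: while |U| > b do
Step 3:     Choose h uniformly from U, broadcast it, and add it to H;
Step 4:     G_h ← N(h) ∩ U and U ← U \ G_h;
Step 5: end while
Output: Heads H and remaining set U
```

Every trial in Sections 4.1 and 4.2 starts with $(H_0,V)\leftarrow\mathrm{Peel}(Q,n_0)$.

**Lemma 2** Once a head is chosen from a cluster, no point of that cluster remains. If b ≥ 2z, the expected number of heads is at most 2k. With probability at least 127/128, the set $H_0$ contains only inliers.

**Proof** The first claim holds because a cluster lies in the neighborhood of each of its points. Hence at most k heads are inliers. If b ≥ 2z, each head is an inlier with conditional probability at least 1/2, which gives the second claim.

With threshold $n_0$, each head is an outlier with conditional probability at most 1/(128k). After k inlier heads only outliers remain, and the loop ends. A union bound over the first k iterations gives the last claim. ■

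Algorithm 2 gathers possible centers. We write F for the set of all points that the central machine receives during a trial.

**Algorithm 2 Collect(L)**

```
Input: Set L known to all machines
Step 1: For each s ∈ L and each attribute, every machine sends one
        anchor of s with that attribute, if it has one;
Step 2: If m ≥ 2, then for each attribute, every machine sends a maximal
        set of its points of that attribute, no two of which are neighbors;
Output: The points sent
```

A set in Step 2 contains at most one point from each cluster, and each outlier is sent at most once in that step. So Algorithm 2 uses $O(mT(|L|+k)+z)$ words.

**Lemma 3** Let A be a cluster.

(a) If $s\in L\cap A$, then F contains an anchor of s that matches A. This anchor covers A.

(b) If A meets F, then F contains a point that matches and covers A. We call it a *proxy* of A.

**Proof** For (a), a matching anchor exists in Q: take s itself if m = 1, and the center of A otherwise. Hence Step 1 sends one, and it covers $N(s)\supseteq A$.

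For (b) with m = 1, take any point of A ∩ F. For m ≥ 2, maximality in Step 2 gives a matching point within 2r of the center of A. That point is within 3r of all of A. ■

Call S ⊆ F *admissible* if it is feasible and contains an anchor of every head in $H_0$. An admissible set covers $Q\setminus V$. For any S ⊆ Q, let u(S) be the number of points of V not covered by S. Our task is to find an admissible S with u(S) ≤ z.

**Theorem 1** There is a protocol with ratio α that uses $\tilde O(mTk+kz)$ words.

**Proof** After peeling, send all of V and run Collect($H_0$). Propose an admissible set minimizing u, if one exists. The expected communication is O(mTk+kz).

Suppose $H_0$ contains only inliers. Its heads lie in distinct clusters, and these clusters miss V. Take a matching anchor for each head and a proxy for each cluster that meets V. This set is admissible and covers every inlier. Lemmas 1 and 2 complete the proof. ■

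### 4.2 Distributed fair k-center problem with many outliers

We now avoid sending V. Put
$$\ell=6\lambda,\qquad p_j=\frac{8k\ell}{n_j},\qquad p=p_J=\frac{k\ell}{z},\qquad \theta=\frac{z}{2^{16}k^3\ell^2},\qquad \pi=\frac{8k\ell z}{\theta^2}=\frac{2^{35}k^7\ell^5}{z}.$$
We assume $z>2^{35}k^7\ell^5$, since smaller z will be handled by Theorem 1. Then $p_j\le p<\pi<1$ and $\sum_{j<J}p_j<p$.

The trial continues peeling until at most 2z points remain, so the new heads may include outliers. Algorithm 3 then gives almost every point at least ℓ sampled neighbors.

**Algorithm 3 Sample(V, U)**

```
Input: Set V and a subset U with |U| ≤ 2z
Step 1: V_0 ← V;
Step 2: for j = 0, ..., J−1 do
Step 3:     Put each point of V_j in P_j independently with
            probability p_j, and broadcast P_j;
Step 4:     V_{j+1} ← U ∪ {x ∈ V_j : |N(x) ∩ P_j| < ℓ};
Step 5:     If |V_{j+1}| > n_{j+1}, abandon the trial;
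Step 6: end for
Output: P_0, ..., P_{J−1} and V_J
```

A point of $V_j\setminus V_{j+1}$ has *level* j. It has at least ℓ neighbors in $P_j$.

Algorithm 4 groups the broadcast points into *parts*. A point whose neighborhood meets more than one final part is a *crossing point*. All crossing points will be sent to the central machine.

**Algorithm 4 Link(V, P)**

```
Input: Set V and a subset P known to all machines
Step 1: Put each point of V in Y independently with probability p,
        and send Y to the central machine;
Step 2: Partition P into singletons and set K ← ∅;
Step 3: for each y ∈ Y, if N(y) meets more than one part,
        merge the parts it meets and add y to K;
Step 4: Broadcast K, from which each machine recovers the parts;
Step 5: X ← {x ∈ V : N(x) meets more than one part};
Output: K, X, and the parts
```

Note that |K| ≤ |P| and Y ∩ X = ∅. Algorithm 5 is the complete trial.

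**Algorithm 5 Distributed fair k-center with outliers**

```
Input: Distributed set Q, quotas, budget z, and radius r
Step 1: (H_0, V) ← Peel(Q, n_0), then (H, U) ← Peel(V, 2z);
Step 2: Run Sample(V, U) and set P ← H ∪ P_0 ∪ ... ∪ P_{J−1};
Step 3: Run Link(V, P);
Step 4: Send R = V_J ∪ X, and gather w_h = |G_h \ R| for each h ∈ H;
Step 5: Run Collect(H_0 ∪ P ∪ K);
Step 6: For each j < J, each part C with |C ∩ P_j| ≥ ℓ, and each
        attribute, every machine sends one point of that attribute
        covering at least ℓ points of C ∩ P_j, if it has one;
Step 7: Put each point of V in W independently with probability π,
        and send W;
Step 8: S_1 ← an admissible set minimizing b(S), defined below;
Step 9: S_2 ← an admissible set leaving the fewest points of W uncovered;
Output: S_1 and S_2, if an admissible set exists
```

Step 8 uses the exact counts through the quantity
$$b(S)=|\{x\in R: S\text{ does not cover }x\}|+\sum_{h\in H:\ S\text{ has no anchor of }h}w_h .$$
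Since U ⊆ R, the sets $G_h\setminus R$ with h ∈ H partition $V\setminus R$. An anchor of h covers $G_h$. Therefore u(S) ≤ b(S).

**Definition 3** An inlier in V is *rich* if at least θ of its neighbors in V are outliers, and *poor* otherwise. An inlier is *stranded* if it lies in $V\setminus R$ and has an outlier neighbor in P.

We also need the following sets, which are determined before Y is drawn.

- For a cluster A and j < J, let D(A, j) be the set of points of $(A\cap V)\setminus V_j$ that have an outlier neighbor in P.
- Let M ⊆ V consist of the poor inliers that have an outlier neighbor in P, together with the outliers that have a poor inlier neighbor in P.

**Lemma 4** With probability at least 0.9, the following hold for all clusters A and all j < J.

1. The set $H_0$ contains only inliers, and the trial is not abandoned.
2. If $A\cap P_j=\emptyset$, then $|A\cap V_j|<\lambda/p_j$.
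3. Every point of Q that covers at least ℓ outliers in $P_j$ covers at least $3\lambda/p_j$ outliers in V.
4. If $D(A,j)\cap Y=\emptyset$, then $|D(A,j)|<\lambda/p$.
5. $Y\cap M=\emptyset$.
6. If $A\cap W=\emptyset$, then $|A\cap V|<\theta/(2k)$.
7. If S, S′ ⊆ Q have at most k points each, $u(S)\le z-\theta/2$, and $u(S')>z$, then S leaves fewer points of W uncovered than S′ does.

**Proof** When analyzing a sample, we condition on everything that precedes it.

*Item 1.* The statement about $H_0$ fails with probability at most 1/128.

A cluster with $|A\cap V_j|\ge n_j/(4k)$ has at least 2ℓ points in $P_j$ in expectation. It has fewer than ℓ with probability at most $e^{-\ell/4}\le e^{-\lambda}$. If every such cluster has at least ℓ, then $V_{j+1}$ contains only points of U, outliers, and points of the smaller clusters. Since $n_j\ge16z$,
$$|V_{j+1}|\le 2z+z+n_j/4\le n_{j+1}.$$

*Items 2, 4, and 6.* A sample of rate q misses a fixed set of size at least λ/q with probability at most $e^{-\lambda}$. For Item 6, note that $\pi\theta/(2k)=4\ell z/\theta\ge\lambda$.

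*Item 3.* Fix a point that covers fewer than $3\lambda/p_j$ outliers in V. The expected number of them in $P_j$ is below 3λ. That number reaches ℓ = 6λ with probability at most $e^{-\lambda}$.

*Item 5.* Condition on V. Each iteration of the second call to Peel selects a given point with probability at most 1/(2z), and there are at most 2k iterations in expectation. Hence every v ∈ V satisfies
$$\Pr[v\in P]\le k/z+\sum_{j<J}p_j\le2p .$$
In V there are at most $n_0\theta$ neighboring pairs made of a poor inlier and an outlier. Every point of M belongs to such a pair whose other member is in P. Thus $E|M|\le4pn_0\theta$, and
$$\Pr[Y\cap M\ne\emptyset]\le4p^2n_0\theta\le 4\cdot\frac{k^2\ell^2}{z^2}\cdot256kz\cdot\frac{z}{2^{16}k^3\ell^2}=\frac1{64}.$$

*Item 7.* Compare the number of uncovered points of W with $\pi(z-\theta/4)$, and apply the Chernoff bounds with μ = πz and t = πθ/4. A set with $u(S)\le z-\theta/2$ falls strictly below this value, and a set with $u(S)>z$ falls strictly above it. For each set, the failure probability is at most
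$$e^{-\pi\theta^2/(48z)}=e^{-k\lambda}.$$
There are at most $(2n)^k$ sets, so Item 7 fails with probability at most $2^{-9}$.

Apart from this, we have used at most $5nJ\le25n^2$ events of probability at most $e^{-\lambda}\le(2n)^{-10}$. The total failure probability is at most $1/128+1/64+2^{-9}+25/1024<0.1$. ■

Assume from now on that Items 1–7 hold. Since W ⊆ F, Item 6 gives the following fact.

> (∗) The clusters that miss F together contain at most θ/2 points of V.

The next three lemmas establish the dichotomy.

**Lemma 5** If no point is stranded, then some admissible S has b(S) ≤ z.

**Proof** The inlier heads in $H_0\cup H$ lie in distinct clusters. Take a matching anchor for each of them, and a proxy for every other cluster that meets F. This set is admissible.

Since R ⊆ F, it covers every inlier in R. A head h ∈ H with no anchor in S is an outlier. Then $G_h\setminus R$ contains only outliers, because an inlier there would be stranded. So b(S) counts only outliers, each at most once. ■

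**Lemma 6** If P ∪ K contains a rich point, then some admissible S has $u(S)\le z-\theta/2$.

**Proof** Let s be such a point. Its cluster meets V, so it has no head in $H_0$. Take matching anchors for s and for the heads in $H_0$, and a proxy for every other cluster that meets F. This set is admissible.

The anchor of s covers at least θ outliers in V. By (∗), at most θ/2 inliers in V are uncovered. Hence $u(S)\le z-\theta+\theta/2$. ■

In the remaining case we give up the center of one cluster and replace it with a point from Step 6. That point covers more outliers than the cluster loses.

**Lemma 7** If some point is stranded and P ∪ K contains no rich point, then some admissible S has $u(S)\le z-\theta/2$.

**Proof** *The parts are pure.* We claim that every part consists only of inliers or only of outliers. Otherwise, consider the first merge that violates this, and let y ∈ K be the point that causes it. Then y has both an inlier neighbor and an outlier neighbor in P. If y is an inlier, it is poor. If y is an outlier, its inlier neighbor in P is poor. Either way y ∈ Y ∩ M, contrary to Item 5.

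*Choice of a cluster.* Let x be a stranded point of minimum level j, and let A be its cluster. The level is defined because $x\notin V_J$.

Since x ∉ X, the set N(x) ∩ P lies in a single part C. This part contains an outlier, so it contains only outliers. As A ⊆ N(x), it follows that A ∩ P = ∅. In particular A has no head in H. It has no head in $H_0$ either, because it meets V.

*The gain.* The point x has at least ℓ neighbors in $P_j$, all of them in C. Some point matching A covers all these neighbors: take x itself if m = 1, and the center of A otherwise. So Step 6 places in F a point f that matches A and covers at least ℓ points of $C\cap P_j$. These points are outliers. By Item 3, f covers at least $3\lambda/p_j$ outliers in V.

Let S consist of f, a matching anchor for each inlier head in $H_0\cup H$, and a proxy for each cluster other than A that has no head and meets F. This set is admissible.

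*The loss.* Divide A ∩ V into three sets.

- The set $A\cap V_j$ has fewer than $\lambda/p_j$ points, by Item 2.
- The set D(A, j) misses Y. Indeed, a point of D(A, j) ∩ Y lies in neither X nor $V_J$, so it would be a stranded point of level below j. By Item 4, $|D(A,j)|<\lambda/p\le\lambda/p_j$.
- Every other point of A ∩ V lies outside $V_j\supseteq U$, so it belongs to $G_h$ for some h ∈ H. It has no outlier neighbor in P, so h is an inlier. The anchor of h covers it.

Thus S leaves fewer than $2\lambda/p_j$ points of A uncovered. By (∗), the other clusters contribute at most θ/2 uncovered points. Since $\lambda/p_j\ge\lambda/p=z/(6k)\ge\theta$,
$$u(S)\le z-\frac{3\lambda}{p_j}+\frac{2\lambda}{p_j}+\frac\theta2\le z-\frac\theta2 .\qquad ■$$

**Theorem 2** The distributed fair k-center problem with z outliers has a protocol with ratio 3, and ratio 2 when m = 1, that communicates
$$\tilde O\big(mTk+\min\{kz,\ z+k^8\}\big)$$
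words.

**Proof** If $z\le2^{35}k^7\ell^5$, then $kz=\tilde O(k^8)$ and Theorem 1 applies. Otherwise $z+k^8\le2kz$, and we use Algorithm 5.

Assume the events of Lemma 4. If no point is stranded, Lemma 5 gives $u(S_1)\le b(S_1)\le z$. If some point is stranded, Lemma 6 or Lemma 7 gives an admissible S with $u(S)\le z-\theta/2$. The set $S_2$ does at least as well as S on W, so Item 7 gives $u(S_2)\le z$.

Hence Algorithm 5 is a trial with ratio α. Lemma 8 below bounds its cost, and Lemma 1 turns it into the required protocol. ■

Finally, we account for the resources.

**Lemma 8** Algorithm 5 uses $O(mTk\ell J+zJ+k^8\ell^5)$ words and O(k) rounds in expectation. The storage machines run in polynomial time, and the central machine runs in time $\mathrm{poly}(n,T)\cdot|F|^{O(k)}$.

**Proof** By Lemma 2, peeling takes O(k) rounds and O(Tk) words in expectation. Level j is sampled only when $|V_j|\le n_j$, so $E|P_j|\le8k\ell$ and $E|P|=O(k\ell J)$.

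Step 6 concerns at most $\sum_j|P_j|/\ell$ pairs (j, C). So the broadcasts, the counts, and Steps 5 and 6 together cost $O(mTk\ell J+z)$ words in expectation. Also,
$$|V_J|\le8z,\qquad E|Y|\le n_0p=O(k^2\ell),\qquad E|W|\le n_0\pi=O(k^8\ell^5).$$

It remains to bound X. Fix V and P. The final partition does not depend on the order in which Y is processed. Scan V in any fixed order, and reveal whether x ∈ Y only if N(x) currently meets more than one part. The other points cannot affect the partition.

Each revealed point is in Y with probability p, and in that case the number of parts decreases. So at most |P|/p points are revealed in expectation. Parts only merge, so every point of X is revealed. Hence $E|X|\le E|P|/p=O(zJ)$.

After peeling there are O(J) further rounds. All local computations are polynomial except Steps 8 and 9, which enumerate the subsets of F of size at most k. ■

The proofs use the quotas only by replacing optimal centers with points of the same attribute. Theorem 2 therefore holds for any downward-closed family of allowed attribute counts with total at most k.

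### 4.3 Removing the additive term at ratio 5

The term $k^8$ is not needed for ratios of 5 and above. In the next protocol the storage machines also use exponential time.

**Theorem 3** There is a protocol with ratio 5 that uses $\tilde O(mTk+z)$ words.

**Proof** For each attribute, every machine partitions its points of that attribute into the fewest possible sets of diameter at most 2r, called *cells*. Using the clusters and singleton outliers shows that there are at most mTk+z cells in total. For each cell B, the machine sends |B| and λ independent uniform samples from B.

A feasible set S of received points earns credit from B as follows.

- It earns |B| if some sample of B is within 3r of S.
- Otherwise, it earns |B|/2 if one center of S is within 5r of all samples of B.
- Otherwise, it earns 0.

The trial proposes a set of maximum total credit. Except with probability $(n+n^2)2^{-\lambda}<0.1$, two statements hold:

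- Every cell in which at least half the points are inliers has an inlier sample.
- Every point of Q within 5r of all samples of a cell is within 5r of at least half of that cell.

By the second statement and the triangle inequality, the credit of S is at most the number of points within 5r of S.

Now replace each optimal center by a sample from its own cell. The resulting set is feasible. Each inlier is within 3r of the replacement of its center, so its whole cell is within 5r of that replacement. Thus a cell with at least half inliers gives full credit, and any other cell containing an inlier gives at least half credit. The total is at least n−z, and Lemma 1 applies. ■

### 4.4 Lower bounds

Theorem 6.3 of Ref. [5] states that approximating the cost of k-center with z outliers within any constant factor, with T machines and a central machine, requires $\Omega(Tk+z)$ bits. By Lemma 1, our protocols solve this estimation task.

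It remains to show that the ratios 2 and 3 cannot be lowered. We use the set disjointness bound [21]: two parties holding $X_1,X_2\subseteq[N]$ need Ω(N) bits to decide, with error at most 1/3, whether $X_1\cap X_2=\emptyset$.

**Theorem 4** Consider protocols for two machines that succeed with probability at least 2/3 on all inputs of at most n points.

(a) For m = k = 1 and z = 0, any ratio below 2 requires Ω(n) bits.

(b) For each fixed m ≥ 2, any ratio below 3 requires $\Omega(n/\log n)$ bits, already with k, z = O(log n).

Both bounds hold in a metric space known to all machines, whose points have names of O(log n) bits.

**Proof** (a) The first machine holds $a_i$ for $i\in X_1$. The second holds $b_0$, $b_{N+1}$, and $b_i$ for $i\in[N]\setminus X_2$. Put $\delta(a_i,b_i)=2$, and $\delta(b_i,b_j)=2$ for i ≠ j. All other distances between distinct points are 1.

A single center has cost below 2 exactly when it is some $a_i$ with $i\in X_1\cap X_2$, and its cost is then 1. So when the sets intersect, the protocol reveals a common element, which can be checked with O(log N) bits. Since n = O(N), the bound follows.

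(b) Let $N=2^t$, and identify [N] with $\{0,1\}^t$. Build a bipartite graph.

- One side has the 2t *literals* (i, 0) and (i, 1), for i ∈ [t].
- The other side has a vertex $c_i$ adjacent to (i, 0) and (i, 1), for each i.
- It also has a vertex $v_w$ adjacent to all literals $(i,1-w_i)$, for each $w\in\{0,1\}^t$.

Add one isolated vertex for each attribute 2, …, m. Let δ be the graph distance truncated at 3.

Each literal carries one point of attribute 1. Each $c_i$ carries t+1 points of attribute 2, and each isolated vertex carries t+1 points of its own attribute. The first machine stores all of these. In addition, machine e ∈ {1, 2} stores t+1 points of attribute 2 at $v_w$ for every $w\notin X_e$. Set $k_1=t$, all other quotas to 1, and z = t.

If $w\in X_1\cap X_2$, choose the literals $(i,w_i)$ and one point at each isolated vertex, and discard the other t literals. The chosen literals are adjacent to every $c_i$ and to every $v_{w'}$ with w′ ≠ w. The vertex $v_w$ carries no points. Hence OPT ≤ 1.

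Conversely, take a solution of cost below 3. It cannot discard all the points at a vertex that carries at least t+1 of them. The isolated vertices therefore use up the centers of attributes 2, …, m. Each $c_i$ and each occupied $v_w$ must then be adjacent to a chosen literal, because its distances to literals are 1 or 3.

The vertices $c_i$ force the chosen literals to be $(i,w_i)$, i ∈ [t], for a single string w. None of them is adjacent to $v_w$. So $v_w$ is unoccupied, which means $w\in X_1\cap X_2$.

As in (a), the protocol decides disjointness. Since $n=O(N\log N)$, it needs $\Omega(n/\log n)$ bits. ■

## 5 Conclusion

With communication polynomial in T, k, z, and log n, the best ratio for distributed fair k-center with outliers is exactly 3, and it is exactly 2 for a single attribute. These ratios are attained with $\tilde O(mTk+z+k^8)$ words, with no violation of the quotas or of the outlier budget.

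Three questions remain open. We do not know whether the additive term can be removed for ratios below 5, whether the factor m is necessary, or whether the central machine can reach the same guarantee in polynomial time.
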